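\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nk}{n^{1+1/\kappa}}
\newcommand{\dg}{\mathit{deg}}

\title{A Short Proof for Deterministic PRAM Hopsets and\\
Approximate Shortest Paths in Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of computing $(1+\epsilon)$-approximate shortest paths
from a single source on a CREW PRAM, in an $n$-vertex undirected graph with
positive edge weights. Elkin and Matar \cite{EM21} showed that for all constants
$\epsilon,\rho>0$ it can be solved \emph{deterministically} in
$(\log n)^{O(1/\rho)}$ time and $\tilde O(|E|\cdot n^\rho)$ work. The heart of
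their result is a deterministic parallel construction of hopsets.

We give a short, self-contained proof of their hopset and shortest-path theorems,
with no loss in hopbound, size, time or number of processors. Our algorithm
alternates two steps: connect every active vertex to its nearest active vertices,
and keep active a set of vertices whose lists of nearest vertices are disjoint.
It needs no clusters, no distance scales and no weight reduction. The only
imported tools are parallel sorting, prefix computation and pointer jumping.
\end{abstract}

\section{Introduction}

\subsection{Approximate Single-Source Shortest Paths}

Let $G=(V,E,\omega)$ be an undirected $n$-vertex graph with positive weights, and
let $s\in V$. The \emph{$(1+\epsilon)$-SSSP} problem asks for a tree
$T\subseteq G$ with $d_T(s,v)\le(1+\epsilon)d_G(s,v)$ for all $v$ reachable from
$s$. We call such a tree a \emph{$(1+\epsilon)$-SPT}.

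For constants $\epsilon,\rho>0$, Cohen \cite{Coh94} obtained
$(1+\epsilon)$-approximate shortest paths by a randomized algorithm with
polylogarithmic time and $\tilde O(|E|\cdot n^\rho)$ work. Li \cite{Li20} and
Andoni et al.\ \cite{ASZ20} lowered the work to $\tilde O(|E|)$, still using
randomness. A deterministic algorithm with Cohen's work bound and time
$(\log n)^{O(1/\rho)}$ was found by Elkin and Matar \cite{EM21}. Subsequently,
Rozho\v{n} et al.\ \cite{RGH22} achieved near-linear work deterministically,
through transshipment, oblivious routing and continuous optimization.

The subject of this paper is the theorem of \cite{EM21}, for which we give an
elementary proof. We do not reprove the stronger work bound of \cite{RGH22}.

\subsection{Hopsets}\label{sec:hopsets}

Write $d^{(h)}_F(u,v)$ for the least weight of a $u$--$v$ walk with at most $h$
edges in a graph $F$. A set $H$ of weighted edges on $V$ is a
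\emph{$(1+\epsilon,\beta)$-hopset} for $G$ if
\[
 d_G(u,v)\ \le\ d^{(\beta)}_{G\cup H}(u,v)\ \le\ (1+\epsilon)\,d_G(u,v)
 \qquad\text{for all } u,v\in V.
\]
Fix $0<\epsilon<1$, an integer $\kappa\ge2$ and $0<\rho<1/2$, and put
\begin{equation}\label{eq:ell}
 \ell\ =\ \lfloor\log\kappa\rho\rfloor
   +\Big\lceil\frac{\kappa+1}{\kappa\rho}\Big\rceil-1
 \ =\ O(\log\kappa\rho+1/\rho).
\end{equation}
The main theorem of Elkin and Matar \cite[Theorem 3.7]{EM21} states that a
hopset with
\[
 |H|\le\lambda\cdot\nk \qquad\text{and}\qquad
 \beta=O\Big(\frac{\lambda\,\ell\log n}{\epsilon}\Big)^{\ell}
\]
can be built deterministically in $O(\lambda\ell\beta\log^2n)$ time by
$O((|E|+\nk)\,n^\rho)$ processors. Here $\lambda=\lceil\log\Lambda\rceil$, where
the \emph{aspect ratio} $\Lambda$ is the largest distance in $G$ divided by the
smallest. A separate weight reduction then replaces $\log\Lambda$ by $O(\log n)$,
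at the price of a factor $\log n$ in the number of processors
\cite[Theorem C.2]{EM21}.

Our Theorem~\ref{thm:hopset} gives both statements at once. It avoids the extra
factor in the number of processors, and its size bound is
$\min\{\ell+1,\lambda\}\cdot\nk$.

The construction of \cite{EM21} handles each distance scale $(2^k,2^{k+1}]$
separately. It maintains clusters, forms a virtual graph of the pairs of clusters
that lie within a distance threshold, computes a ruling set in that graph, and
grows superclusters by simulating a search in it. The threshold is what makes the
virtual graph unweighted, so that ruling sets apply.

Our main observation is that no threshold is needed. Give each active vertex the
list of its $\sigma$ nearest active vertices, and \emph{sort the lists by
radius}. Run the classical ruling-set recursion in this order, with two lists in
conflict when they intersect. A list is then discarded only in favor of a list of
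no larger radius. So a vertex whose list has radius $r$ reaches a survivor by
$O(\log n)$ list edges, each of weight at most $r$, whatever $r$ may be. The
surviving lists are disjoint, so at most a $1/\sigma$ fraction of the vertices
survive. The hopset consists of the list edges and nothing else.

Distance thresholds now occur only in the analysis, where they are fitted to the
path at hand. The stretch and the hopbound both follow from one left-to-right
pass along that path, with no recursive subdivision and no recurrences to solve.

\subsection{Path Reporting}

To turn distances into a tree we use the peeling idea of \cite{EM21}. As our
construction never contracts an edge, peeling comes down to one lemma, valid for
all positive weights. The resulting Theorem~\ref{thm:spt} implies the two
$(1+\epsilon)$-SPT theorems \cite[Theorems 4.6 and D.2]{EM21}.

\subsection{Related Work}

Apart from \cite{EM21}, the closest work is the randomized construction of Elkin
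and Neiman \cite{EN17}. They, and independently Huang and Pettie \cite{HP19},
showed that the sampled hierarchy of Thorup and Zwick \cite{TZ06} yields hopsets.
Our active sets are a deterministic substitute for this hierarchy. From
\cite{EN17} we also take the outer loop, which doubles the number of hops rather
than the distance and keeps only the last hopset. The degree sequence is that of
\cite{EN19,EM21}. The insight that a ruling set can replace sampling here, at a
cost of $\log n$ per phase, is due to \cite{EM21}. Following a path by jumps whose
lengths depend on a level is in the spirit of \cite{TZ06,Ber09,HKN16}.

Both of our subroutines are variants of known ones. Lists of nearest sources are
computed in \cite{RTZ05,LP13,EM21}, and the ruling-set recursion comes from
\cite{GPS88,AGLP89}. Picking disjoint balls greedily in order of radius is a
Vitali-type covering argument, used sequentially for the density nets of
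\cite{CDG06}. Ruling sets have been used for related tasks, one class of
comparable radii at a time, in \cite{BHP12,HKN16}. Our contribution is to combine
the order by radius with the recursion, and to show that this one step suffices
for the whole theorem.

Another way to remove sampling from distance algorithms is to compute hitting
sets deterministically \cite{BRS94,GGH23,CDMV26}. These parallel algorithms rest
on limited independence and its derandomization. Our proof uses no probabilistic
argument.

\subsection{Preliminaries}\label{sec:prelim}

The input graph is simple and has no isolated vertices. Parallel edges that we
add later are kept as distinct objects, and $\omega$ denotes the weight of any
edge or walk. Vertices have distinct IDs. Logarithms are binary, and
$[i,j]=\{i,\dots,j\}$.

The algorithm is given an integer $\lambda\in[1,\lceil\log n\rceil]$ such that
\begin{equation}\label{eq:lambda}
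 d_G^{(2^\lambda)}(u,v)=d_G(u,v)\qquad\text{for all }u,v\in V.
\end{equation}
The value $\lambda=\lceil\log n\rceil$ is always valid. If the aspect ratio
$\Lambda>1$ is known, as it is in \cite[Theorem 3.7]{EM21}, one may take
$\lambda=\lceil\log\min\{n,\Lambda\}\rceil$, because a shortest path has at most
$\Lambda$ edges.

\subsubsection{The Computation Model}

We work on a CREW PRAM in which adding or comparing two weights takes unit time.
No other operation is applied to weights. With $M$ processors, one can
deterministically sort $M$ records \cite{Col88}, or compute their segmented
prefix sums \cite{JaJ92}, in $O(\log M)$ time. A \emph{step on $M$ records}
consists of a constant number of these operations and constant additional work per
record. In one step we can group records by a key, and keep the smallest few in
each group. On $P$ processors, a step takes $O(\lceil M/P\rceil\log M)$ time.

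\subsection{Outline}

We describe the algorithm in Section~\ref{sec:alg} and analyze it in
Section~\ref{sec:analysis}, which ends with Theorems~\ref{thm:hopset}
and~\ref{thm:dist}. Section~\ref{sec:paths} extracts the tree. The two
subroutines are proved correct in Appendices~\ref{app:lists}
and~\ref{app:ruling}.

\section{The Algorithm}\label{sec:alg}

With $\ell$ as in \eqref{eq:ell}, define
\begin{equation}\label{eq:params}
 \gamma=2\lceil\log n\rceil,\qquad
 q=\Big\lceil\frac{16\gamma(\ell+1)\lambda}{\epsilon}\Big\rceil,\qquad
 \beta=4q^{\ell},
\end{equation}
and, for $i\in[0,\ell]$,
\[
 \dg_i=n^{\min\{2^i/\kappa,\ \rho\}},\qquad \sigma_i=\lfloor\dg_i\rfloor+1 .
\]
The next lemma records what we need from the degree sequence.

\begin{lemma}\label{lem:deg}
We have $\prod_{i=0}^{\ell}\dg_i\ge n$, and hence $\ell\ge2$. Also,
$\dg_i\le n^{1/\kappa}\prod_{j<i}\dg_j$ for all $i\in[0,\ell]$.
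\end{lemma}

\begin{proof}
Write $\ell+1=i_0+t$, with $i_0=\lfloor\log\kappa\rho\rfloor$ and
$t=\lceil\frac1\rho+\frac1{\kappa\rho}\rceil$. If $i_0\ge0$, the exponents of
$\dg_0,\dots,\dg_\ell$ add up to
$(2^{i_0+1}-1)/\kappa+(t-1)\rho\ge t\rho-1/\kappa\ge1$. If $i_0<0$, all exponents
equal $\rho$, and $\ell+1\ge1/\rho$ because
$\frac1{\kappa\rho}>2^{-i_0-1}\ge-i_0$. This bounds the product, and $\ell\ge2$
follows from $\dg_i<\sqrt n$. The last assertion follows by induction from
$\dg_0\le n^{1/\kappa}$ and $\dg_{i+1}\le\dg_i^2$.
\end{proof}

If $\beta\ge2^\lambda$, we output the empty set, which is a hopset by
\eqref{eq:lambda}. So assume from now on that $\beta<2^\lambda$. In particular,
\begin{equation}\label{eq:small}
 \ell+1\le\lambda\le\lceil\log n\rceil\le\beta<2n .
\end{equation}
Set $H_0=\emptyset$. For $k=1,\dots,\lambda$ we build from $G\cup H_{k-1}$ a set
$H_k$, whose task is to shortcut the paths of $G$ with at most $2^k$ edges. The
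output is $H=H_\lambda$.

\subsection{Constructing $H_k$}

There are $\ell+1$ phases. Phase $i\in[0,\ell]$ receives a set $A_i$ of
\emph{active} vertices, where $A_0=V$. It works in the graph
\[
 F_i=G\cup H_{k-1}\cup B_0\cup\dots\cup B_{i-1},
\]
and produces a \emph{batch} $B_i$ of edges and a set $A_{i+1}\subseteq A_i$. At
the end, $H_k=B_0\cup\dots\cup B_\ell$.

\subsubsection{Interconnection}

For $a\in A_i$, order the vertices $b\in A_i$ with
$d^{(3\beta)}_{F_i}(a,b)<\infty$ by this distance, breaking ties by ID. The
\emph{list} $N_i(a)$ consists of the first $\sigma_i$ of them, or of all of them
if there are fewer. Its first member is $a$. For every $a\in A_i$ and
$b\in N_i(a)\setminus\{a\}$, we put into $B_i$ an edge $(a,b)$ of weight
$d^{(3\beta)}_{F_i}(a,b)$.

A list with $\sigma_i$ members is \emph{full}, and its \emph{radius} $r_i(a)$ is
the distance from $a$ to its last member. If the list is not full, we set
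$r_i(a)=\infty$. In both cases,
\begin{equation}\label{eq:radius}
 b\in A_i\ \text{ and }\ d^{(3\beta)}_{F_i}(a,b)<r_i(a)
 \quad\Longrightarrow\quad b\in N_i(a).
\end{equation}
The lists come from a truncated Bellman--Ford exploration
(Appendix~\ref{app:lists}).

\begin{lemma}\label{lem:lists}
Let $F$ be a graph on $V$ with $m$ edges of positive weight, and let
$A\subseteq V$. In $O(h)$ steps on $O((m+n)\sigma)$ records one can find, for
every $v\in V$, the (up to) $\sigma$ vertices $a\in A$ with the smallest finite
values $d_F^{(h)}(v,a)$, ties broken by ID, together with these values. If
$O(hn\sigma)$ words are retained, one processor can list a walk that realizes any
one of these values in $O(h)$ time.
\end{lemma}

\subsubsection{Selection}

The next active set is chosen by the following ordered form of the ruling-set
algorithm (Appendix~\ref{app:ruling}).

\begin{lemma}\label{lem:ruling}
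Given nonempty sets $X_1,\dots,X_t\subseteq V$ of total size $M$, one can select
a pairwise disjoint subfamily, in $O(1+\log t)$ steps on $O(M)$ records, with the
following property. For every $j$ there is a chain $j=j_0>j_1>\dots>j_p$, with
$0\le p\le\lceil\log t\rceil$, such that consecutive sets among
$X_{j_0},\dots,X_{j_p}$ intersect and $X_{j_p}$ is selected.
\end{lemma}

We sort the full lists by nondecreasing radius, apply Lemma~\ref{lem:ruling}, and
let $A_{i+1}$ consist of the owners of the selected lists. (If no list is full,
$A_{i+1}=\emptyset$.) This is the entire construction.

\begin{lemma}\label{lem:phase}
For every $i\in[0,\ell]$ the following hold.
\begin{enumerate}
\item[(a)] $|A_{i+1}|\le|A_i|/\sigma_i$. Consequently, $A_{\ell+1}=\emptyset$.
\item[(b)] Every $a\in A_i$ with $r_i(a)<\infty$ is joined to a vertex of
$A_{i+1}$ by a walk of at most $\gamma$ edges of $B_i$, each of weight at most
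$r_i(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The selected lists are disjoint subsets of $A_i$ of size $\sigma_i$. Since
$\sigma_i>\dg_i$, Lemma~\ref{lem:deg} gives $|A_{\ell+1}|<1$.

(b) Take the chain that starts at $N_i(a)$. Its indices decrease, so all its
lists have radius at most $r_i(a)$. The owners of two consecutive lists are
joined, through a common member, by at most two edges of $B_i$, each of weight at
most $r_i(a)$. The chain has at most $\gamma/2$ links.
\end{proof}

\section{Analysis of the Construction}\label{sec:analysis}

\subsection{Analysis of the Size}

Each vertex of $A_i$ adds at most $\sigma_i-1\le\dg_i$ edges. By
Lemmas~\ref{lem:phase}(a) and~\ref{lem:deg},
\[
 |B_i|\ \le\ |A_i|\cdot\dg_i\ \le\ \frac{n\cdot\dg_i}{\prod_{j<i}\dg_j}\ \le\ \nk .
\]
Together with \eqref{eq:small}, this shows that for every $k$,
\begin{equation}\label{eq:size}
 |H_k|\ \le\ (\ell+1)\cdot\nk\ \le\ \lambda\cdot\nk .
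\end{equation}

\subsection{Analysis of the Running Time and Work}

\begin{lemma}\label{lem:time}
On $P=\lceil(|E|+\nk)\,n^\rho\rceil$ processors the algorithm takes
$O(\lambda\ell\beta\log^2n)$ time.
\end{lemma}

\begin{proof}
By \eqref{eq:size}, each $F_i$ has at most $|E|+2(\ell+1)\nk$ edges. Also
$\sigma_i\le2n^\rho$. By Lemmas~\ref{lem:lists} and~\ref{lem:ruling}, a phase
therefore consists of $O(\beta+\log n)=O(\beta)$ steps on $O(\ell P)$ records.
Each step takes $O(\ell\log n)$ time, which is $O(\log^2n)$ by \eqref{eq:small}.
There are $\lambda(\ell+1)$ phases in all.
\end{proof}

\subsection{Analysis of the Stretch}

Each new edge weighs exactly as much as some walk of older edges between its
endpoints. Hence no distance ever drops below its value in $G$. It remains to
prove the upper bound. We will use that, by \eqref{eq:params},
\begin{equation}\label{eq:hops}
 2i\gamma+2\ \le\ 2(1+\gamma)^i\ \le\ 2(q/2)^i\ \le\ \beta
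 \qquad\text{for all }i\in[0,\ell].
\end{equation}

\begin{lemma}\label{lem:stretch}
Let $k\in[0,\lambda]$, and let $\pi$ be a $y$--$z$ path in $G$ with at most $2^k$
edges. Then
\[
 d^{(\beta)}_{G\cup H_k}(y,z)\ \le\ (1+k\epsilon/\lambda)\cdot\omega(\pi).
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The cases $k=0$ and $y=z$ are trivial. Otherwise, put
\[
 W=\omega(\pi),\qquad \alpha=1+(k-1)\epsilon/\lambda\le2,\qquad
 \delta_i=W/q^{\ell-i}\quad(i\in[0,\ell]).
\]
For $u,v$ on $\pi$, let $|uv|$ be the weight of the subpath between them. This
subpath splits into two paths with at most $2^{k-1}$ edges each, so the induction
hypothesis gives
\begin{equation}\label{eq:ih}
 d^{(2\beta)}_{F_0}(u,v)\ \le\ \alpha|uv| .
\end{equation}

\medskip\noindent\textbf{Climbing.}
Start at a vertex $v$ of $\pi$, with $i=0$. As long as the current vertex
$a\in A_i$ has $r_i(a)\le3\delta_i$, move to $A_{i+1}$ along the walk of
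Lemma~\ref{lem:phase}(b), and increase $i$. Since $A_{\ell+1}=\emptyset$, we stop
at some $i\le\ell$, in a vertex $c(v)\in A_i$ with
\[
 r_i(c(v))>3\delta_i .
\]
Fix one such climb for each $v$, and call $i$ the \emph{level} of $v$. The climb
uses at most $i\gamma$ edges, all from $B_0\cup\dots\cup B_{i-1}$. Its weight is
at most
\[
 3\gamma\sum_{j<i}\delta_j\ \le\ \frac{3\gamma\delta_i}{q-1}\ \le\
 \frac{4\gamma\delta_i}{q}.
\]

\medskip\noindent\textbf{Jumping.}
Let $u,v$ be vertices of $\pi$, both of level $i$, with $|uv|\le\delta_i$.
Descend from $c(u)$ to $u$, go to $v$ by \eqref{eq:ih}, and climb to $c(v)$. This
walk lies in $F_i$, and by \eqref{eq:hops} it has at most
$2\beta+2i\gamma\le3\beta$ edges. Thus
\[
 d^{(3\beta)}_{F_i}(c(u),c(v))\ \le\ \alpha|uv|+8\gamma\delta_i/q
 \ \le\ 3\delta_i\ <\ r_i(c(u)).
\]
By \eqref{eq:radius}, either $c(u)=c(v)$, or $B_i$ contains an edge $(c(u),c(v))$
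of weight at most $\alpha|uv|+8\gamma\delta_i/q$. Attaching the two climbs, we
obtain a $u$--$v$ walk in $H_k$, which we call a \emph{jump of level $i$}. It has
\begin{equation}\label{eq:jump}
 \text{at most }\ 2i\gamma+1\ \text{ edges, and weight at most }\
 \alpha|uv|+16\gamma\delta_i/q .
\end{equation}

\medskip\noindent\textbf{Traversing $\pi$.}
Begin at $u=y$. Let $i$ be the level of $u$, and jump to the \emph{last} vertex
$v$ of $\pi$ that has level $i$ and satisfies $|uv|\le\delta_i$. (Possibly
$v=u$.) If $v=z$, stop. Otherwise cross the next edge of $\pi$, and repeat from
its other endpoint. This yields a $y$--$z$ walk in $G\cup H_k$.

By the choice of $v$, the starting points $u,u'$ of any two jumps of level $i$
satisfy $|uu'|>\delta_i$. So there are at most $W/\delta_i=q^{\ell-i}$ jumps of
level $i$. Count each jump together with the edge that follows it. By
\eqref{eq:jump} and \eqref{eq:hops}, the number of edges in the walk is at most
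\[
 \sum_{i=0}^{\ell}q^{\ell-i}(2i\gamma+2)\ \le\ 2q^\ell\sum_{i=0}^{\ell}2^{-i}
 \ \le\ \beta .
\]
The subpaths that we jump over and the edges that we cross partition $\pi$.
Hence, by \eqref{eq:jump} and \eqref{eq:params}, the weight of the walk is at most
\[
 \alpha W+\sum_{i=0}^{\ell}\frac{W}{\delta_i}\cdot\frac{16\gamma\delta_i}{q}
 \ =\ \Big(\alpha+\frac{16\gamma(\ell+1)}{q}\Big)W
 \ \le\ \Big(\alpha+\frac{\epsilon}{\lambda}\Big)W. \qedhere
\]
\end{proof}

By \eqref{eq:lambda}, the case $k=\lambda$ of Lemma~\ref{lem:stretch} covers a
shortest path between every connected pair of vertices. Combining it with
\eqref{eq:size} and Lemma~\ref{lem:time}, we arrive at the main theorem.

\begin{theorem}\label{thm:hopset}
Let $G=(V,E,\omega)$ be an undirected $n$-vertex graph with positive weights, let
$0<\epsilon<1$ and $0<\rho<1/2$, and let $\kappa\ge2$ be an integer. Let
$\lambda=\lceil\log n\rceil$, or $\lambda=\lceil\log\min\{n,\Lambda\}\rceil$ if
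the aspect ratio $\Lambda>1$ is given. A deterministic CREW PRAM algorithm builds
a $(1+\epsilon,\beta)$-hopset for $G$ with at most
$\min\{\ell+1,\lambda\}\cdot\nk$ edges, in $O(\lambda\ell\beta\log^2n)$ time on
$O((|E|+\nk)\,n^\rho)$ processors, where
\[
 \beta=O\Big(\frac{\lambda\,\ell\log n}{\epsilon}\Big)^{\ell},\qquad
 \ell=\lfloor\log\kappa\rho\rfloor
   +\Big\lceil\frac{\kappa+1}{\kappa\rho}\Big\rceil-1 .
\]
\end{theorem}

For a source $s$, Lemma~\ref{lem:lists} with $A=\{s\}$, $\sigma=1$ and $h=\beta$
computes all the values $d^{(\beta)}_{G\cup H}(s,v)$. It takes
$O(\ell\beta\log n)$ time on $O(|E|+\nk)$ processors. Treating several sources in
parallel gives the following statement, which implies
\cite[Theorem C.3]{EM21}.

\begin{theorem}\label{thm:dist}
In the setting of Theorem~\ref{thm:hopset}, let $S\subseteq V$. Then
$(1+\epsilon)$-approximate distances for all pairs in $S\times V$ can be computed
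deterministically in $O(\lambda\ell\beta\log^2n)$ time on
$O((|E|+\nk)(n^\rho+|S|))$ processors.
\end{theorem}

\section{Path Reporting}\label{sec:paths}

We now build a $(1+\epsilon)$-SPT rooted at $s$, ignoring the vertices that $s$
cannot reach. Let $E_1,\dots,E_\tau$, where $\tau\le\lambda(\ell+1)$, be all the
batches of $H_1,\dots,H_\lambda$ in order of creation, and let
$\mathcal G_t=G\cup E_1\cup\dots\cup E_t$. Every edge of $E_t$ has an
\emph{expansion}: a walk in $\mathcal G_{t-1}$ with the same endpoints, the same
weight, and at most $3\beta$ edges. By Lemma~\ref{lem:lists}, any expansion can be
listed in $O(\beta)$ time, provided that the construction retains
$O(\lambda\ell\beta n^{1+\rho})$ words in total. (This auxiliary data, which
includes the earlier batches, is not counted in the size of $H$.)

A \emph{labeling of $\mathcal G_t$} gives each vertex $v$ a number $D(v)\ge0$,
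with $D(s)=0$, and gives each $v\ne s$ a parent edge $(p(v),v)$ of $\mathcal G_t$
such that
\begin{equation}\label{eq:label}
 D(p(v))+\omega(p(v),v)\ \le\ D(v).
\end{equation}
Weights are positive, so $D$ strictly decreases from a vertex to its parent. The
parent edges therefore form a tree rooted at $s$, in which the $s$--$v$ path
weighs at most $D(v)$.

\begin{lemma}\label{lem:peel}
For $t\in[1,\tau]$, a labeling $D$ of $\mathcal G_t$ can be turned into a labeling
$D'\le D$ of $\mathcal G_{t-1}$ in $O(\beta\log n)$ time on $n$ processors.
\end{lemma}

\begin{proof}
For $v\ne s$, let $p(v)=x_0,x_1,\dots,x_h=v$ be the expansion of its parent edge
if that edge is in $E_t$, and the edge itself otherwise. For each $j\in[1,h]$, the
vertex $v$ \emph{offers} to $x_j$ the label $D(x_0)+\omega(x_0,\dots,x_j)$ together
with the parent edge $(x_{j-1},x_j)$. Every vertex other than $s$ accepts its
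smallest offer, and $D'(s)=0$.

By \eqref{eq:label}, the offer that $v$ makes to $x_h=v$ is at most $D(v)$. Thus
$D'\le D$. Now suppose that $x_j$ accepts the offer above. We claim that
\[
 D'(x_{j-1})\ \le\ D(x_0)+\omega(x_0,\dots,x_{j-1}).
\]
For $j=1$ this is $D'\le D$. For $j>1$, the right-hand side was offered to
$x_{j-1}$, which either accepted an offer at least as good or is $s$. Adding
$\omega(x_{j-1},x_j)$ to both sides gives \eqref{eq:label} for $D'$.

The offers are listed in $O(\beta)$ time, and the smallest ones are found in one
step on at most $3\beta n$ records. As $\beta<2n$, this takes $O(\beta\log n)$
time on $n$ processors.
\end{proof}

To start, let $D(v)=d^{(\beta)}_{G\cup H}(s,v)\le(1+\epsilon)d_G(s,v)$, and let
the parent edge of $v$ be the last edge of a walk that attains this value. The
rest of that walk weighs at least $D(p(v))$, so this is a labeling of
$\mathcal G_\tau$. After $\tau$ applications of Lemma~\ref{lem:peel} we hold a
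labeling of $\mathcal G_0=G$, and its tree $T$ is a $(1+\epsilon)$-SPT. Pointer
jumping \cite{JaJ92} then finds all distances $d_T(s,v)$ in $O(\log n)$ time on
$n$ processors.

\begin{theorem}\label{thm:spt}
In the setting of Theorem~\ref{thm:hopset}, let $s\in V$. A $(1+\epsilon)$-SPT
$T\subseteq G$ rooted at $s$, together with the distances $d_T(s,v)$, can be
computed deterministically in $O(\lambda\ell\beta\log^2n)$ time on
$O((|E|+\nk)\,n^\rho)$ CREW PRAM processors.
\end{theorem}

Finally, given a constant $0<\rho<1$, apply Theorem~\ref{thm:spt} with
$\kappa=\lceil2/\rho\rceil$, and with $1/\kappa$ in the role of $\rho$. Then
$\ell=\kappa$, and the number of processors is
$O((|E|+n)\,n^{2/\kappa})=O(|E|\cdot n^\rho)$.

\begin{corollary}
For all constants $0<\epsilon,\rho<1$, the $(1+\epsilon)$-SSSP problem in
undirected graphs with positive weights has a deterministic CREW PRAM algorithm
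with $(\log n)^{O(1/\rho)}$ time and $\tilde O(|E|\cdot n^\rho)$ work.
\end{corollary}

\appendix

\section{Computing the Lists}\label{app:lists}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Attach a loop of weight $0$ to every vertex, and compare pairs lexicographically.
Let $L_t(v)$ consist of the (up to) $\sigma$ smallest pairs
$(d^{(t)}_F(v,a),a)$ with $a\in A$ and finite first coordinate. Thus $L_0(v)$ is
$\{(0,v)\}$ for $v\in A$ and empty otherwise, and our goal is $L_h$.

To pass from $L_t$ to $L_{t+1}$, create at $v$ the \emph{candidate}
$(\omega(v,u)+x,\,a)$ for every edge or loop $(v,u)$ and every $(x,a)\in L_t(u)$.
At each $v$, keep the smallest candidate for each $a$, and then the $\sigma$
smallest of those. This takes $O(1)$ steps on $O((m+n)\sigma)$ records.

No candidate for $a$ at $v$ has a value below $d_F^{(t+1)}(v,a)$. It therefore
suffices to show that every pair $(d_F^{(t+1)}(v,a),a)\in L_{t+1}(v)$ is a
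candidate. Choose an edge or loop $(v,u)$ with
$d_F^{(t+1)}(v,a)=\omega(v,u)+d_F^{(t)}(u,a)$. If $a$ occurs in $L_t(u)$, we are
done. If not, then $\sigma$ other vertices $b$ occur there, and each satisfies
\[
 \big(d_F^{(t+1)}(v,b),\,b\big)\ \le\ \big(\omega(v,u)+d_F^{(t)}(u,b),\,b\big)
 \ <\ \big(\omega(v,u)+d_F^{(t)}(u,a),\,a\big)\ =\ \big(d_F^{(t+1)}(v,a),\,a\big).
\]
This contradicts the occurrence of $a$ in $L_{t+1}(v)$.

For the last assertion, store with each entry of $L_{t+1}(v)$ the edge and the
entry of $L_t(u)$ that produced it. Following these pointers and skipping the
loops lists the required walk.
\end{proof}

\section{Ordered Ruling Sets}\label{app:ruling}

\begin{proof}[Proof of Lemma~\ref{lem:ruling}]
If $t=1$, select $X_1$. Otherwise, recurse in parallel on the first
$\lceil t/2\rceil$ sets and on the remaining ones. Keep every set selected in the
first half. Keep a set selected in the second half if and only if it meets none of
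the sets selected in the first half. The kept sets are pairwise disjoint.

By induction, every $j$ has a chain with at most $\lceil\log t\rceil-1$ links to a
set $X_{j'}$ selected within its own half. If $X_{j'}$ is kept, this chain will
do. If not, then $X_{j'}$ lies in the second half and meets a kept set $X_{j''}$
of the first half. Then $j''<j'$, and we append $j''$ to the chain.

All calls at one depth of the recursion are served by $O(1)$ steps. Write a record
(call, $v$, $j$) for each element $v$ of each set $X_j$ that is still selected,
and sort the records. The sets selected within one half are disjoint. Hence $X_j$
must be discarded exactly when one of its records agrees with the preceding record
in the first two fields. Grouping the records by $j$ reveals these sets.
\end{proof}

\end{document}
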